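# Comparing Gaussian covariance matrices regardless of their orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the principal directions of a Gaussian model are integrated out, the likelihood of its eigenvalues is a hypergeometric function of two matrices. Elvira, Chainais and Dobigeon proposed to turn this function into a metric between covariance spectra, and left the question open. This paper studies the Fisher–Rao metric of that likelihood. For $N\ge D$ centred Gaussian observations in dimension $D$, the metric is determined in closed form, up to a factor 7 in the sample size. The result covers every positive spectrum, with no separation condition and no asymptotics. It follows from a general variance bound: to first order, every rotation-invariant statistic of $N$ observations is dominated by a linear function of the characteristic polynomial of $2N+5D$ observations. As an application, the minimax mean absolute error for estimating the eigenvalues of a Gaussian covariance matrix of norm at most one is shown to be of order $\log(1+\sqrt{D/N})/\log D$, for all $D\ge2$ and $N\ge1$.

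## 1 Introduction

Principal component analysis (PCA) describes a dataset by a set of directions and by the variance carried by each of them. Many decisions, such as the number of components to retain, depend on the variances only. The directions are then a nuisance parameter, whose dimension is quadratic in that of the data.

Let $Y=[y_1,\dots,y_N]$ collect independent $\mathcal N(0,\Sigma)$ vectors of $\mathbb R^D$, with $\Sigma=P\Lambda P^T$ and $\Lambda=\mathrm{diag}(\lambda)$. If $P$ is uniform on the orthogonal group $\mathcal O_D$, the marginal likelihood of $\lambda$ is (James, 1964)
$$p_\lambda(Y)=\frac{{}_0F_0(-\tfrac12\Lambda^{-1},YY^T)}{(2\pi)^{DN/2}(\det\Lambda)^{N/2}},\qquad {}_0F_0(A,B)=\int_{\mathcal O_D}e^{\mathrm{tr}(APBP^T)}\,dP. \tag{1}$$
Elvira et al. (2017, Section 5.3 and Appendix H) met this function in the posterior of the scale factors of their Bayesian nonparametric PCA (BNP-PCA). They read it as a mismatch between two sets of eigenvalues and suggested building an orientation-free metric from it. They also pointed to the obstacle: the function is hard to evaluate, even with the algorithms of Koev and Edelman (2006).

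The likelihood (1) has been studied in several limits.

- Anderson (1965) expanded it for fixed $D$, large $N$ and distinct eigenvalues. Sheena (2012) studied the information carried by the sample eigenvalues for fixed $D$ and large $N$.
- Onatski et al. (2014) treated finitely many weak spikes when $D$ and $N$ grow together.
- Guionnet and Zeitouni (2002) characterized the leading exponential order of ${}_0F_0$ in large dimension, which Maillard and Mourrat (2026) compute numerically.

To our knowledge, no explicit description of the information in (1) is available uniformly over dimensions and spectra.

This paper gives one. Let $I_N$ be the Fisher information of (1). Let $J_N$ be the information available to linear functions of the characteristic polynomial of $YY^T$, which is an explicit rational function of $\lambda$. We prove that, for every positive spectrum and all $N\ge D$,
$$J_N\le I_N\le J_{7N}.$$
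The proof uses higher-order scores, as in the bound of Bhattacharyya (1946). The new ingredient is an exact identity. For a function of the spectrum, the derivative of order $m$ along a cycle of $m$ matrix entries is determined by the gradient alone. Cycle statistics have previously served to estimate spectral moments (Kong and Valiant, 2017) and to expand likelihood ratios of spiked models asymptotically (Banerjee and Ma, 2018). Here they bound the variance of every invariant statistic.

The same bound determines how well a spectrum can be estimated. El Karoui (2008) and Ledoit and Wolf (2015) gave consistent estimators when $D$ is proportional to $N$. Kong and Valiant (2017) showed, without assuming normality, that consistency is possible with $N=o(D)$. Their guarantee loses a factor $k^{O(k)}$ when $k$ moments are used. For Gaussian data, we obtain matching upper and lower bounds for all $D\ge2$ and $N\ge1$.

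Section 2 gathers the tools. Section 3 defines the two metrics, and Section 4 explains how to compute the explicit one. Section 5 states the main results. Section 6 applies them to spectrum estimation, and Section 7 concludes. Proofs are in the appendices, and Table 1 lists the notation.

| Symbol | Description |
|---|---|
| $e_k(\lambda)$, $e_k(\Sigma)$ | elementary symmetric polynomial of degree $k$ in the eigenvalues |
| $R,S,T$ | subsets of $\{1,\dots,D\}$ |
| $\lambda_R$, $\partial_R$ | $\prod_{i\in R}\lambda_i$ and $\prod_{i\in R}\partial/\partial\lambda_i$ |
| $N^{\underline m}$ | $N(N-1)\cdots(N-m+1)$ |
| $N^{[m]}$ | $N(N+2)\cdots(N+2m-2)$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | operator and Frobenius norms |
| $\mathsf T_j$, $\mathsf U_j$ | Chebyshev polynomials of the first and second kind |
| $c$, $C$ | positive universal constants, which may change from line to line |

**Table 1.** Notation.

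## 2 Preliminaries

### 2.1 Wick polynomials

Let $Z$ be a standard Gaussian $D\times N$ matrix with rows $Z_1,\dots,Z_D$. For a polynomial $p=\sum_\alpha p_\alpha Z^\alpha$, the Wick polynomial ${:}p{:}$ replaces each power of an entry by the monic Hermite polynomial of the same degree. One has (Janson, 1997, Ch. 3)
$$\mathbb E[{:}p{:}\;{:}q{:}]=\langle p,q\rangle:=\sum_\alpha\alpha!\,p_\alpha q_\alpha. \tag{2}$$

Let $\Delta$ be symmetric with $\|\Delta\|<1$. Put $\Sigma=\Lambda^{1/2}(I+\Delta)\Lambda^{1/2}$ and $Z=\Lambda^{-1/2}Y$. The likelihood ratio of $\Sigma$ against $\Lambda$ has squared $L^2$ norm $\det(I-\Delta^2)^{-N/2}$ and equals
$$L_\Delta=\sum_{m\ge0}\frac{{:}q_\Delta^m{:}}{m!},\qquad q_\Delta(Z)=\frac12\sum_{i,j}\Delta_{ij}\,Z_i\cdot Z_j. \tag{3}$$
Indeed, for every matrix $X$, both sides have scalar product $e^{q_\Delta(X)}$ with $\exp(\mathrm{tr}\,X^TZ-\|X\|_F^2/2)$. In particular, $\Delta\mapsto L_\Delta$ is analytic in $L^2$ near $0$.

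### 2.2 Invariant statistics

A statistic $f$ is *invariant* if $f(PY)=f(Y)$ for all $P\in\mathcal O_D$. It then has the same law under $p_\lambda$ as under any $\Sigma$ with spectrum $\lambda$. Its mean is denoted by $G_f(\lambda)$ or $G_f(\Sigma)$.

If $f$ has finite variance at $\lambda$, Eq. (3) shows that $G_f$ is smooth near $\lambda$. By the theorem of Glaeser (1963), every smooth symmetric function on $\mathbb R^D$ is a smooth function of $e_1,\dots,e_D$. Applying it after a symmetric cutoff gives a smooth $\Psi$ such that
$$G_f(\Sigma)=\Psi\big(e_1(\Sigma),\dots,e_D(\Sigma)\big)\quad\text{for }\Sigma\text{ near }\Lambda. \tag{4}$$
This holds whether or not $\lambda$ has ties.

## 3 Two orientation-free metrics

Spectra belong to $(0,\infty)^D$ in Sections 3 to 5. In BNP-PCA with all $D$ directions active for all observations, one has $\lambda_k=\sigma^2(1+\delta_k^2)$, and (1) is the likelihood of the scale factors $\delta_k^2$.

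### 3.1 The hypergeometric metric

A first candidate is the square root of
$$\mathcal D(A,B)=\log\frac{{}_0F_0(A,A)\;{}_0F_0(B,B)}{{}_0F_0(A,B)^2}.$$
Appendix F shows that it violates the triangle inequality for every $D\ge2$. We therefore use the Riemannian metric attached to (1). For $v\in\mathbb R^D$, let
$$I_N(\lambda;v)=\int(\partial_v\log p_\lambda)^2\,p_\lambda .$$
The *hypergeometric distance* is
$$d_N(\Sigma,\Sigma')=\inf\int_0^1\sqrt{I_N(\lambda(t);\dot\lambda(t))}\,dt, \tag{5}$$
where the infimum runs over piecewise smooth paths joining the two spectra, each listed in any order. It is unchanged when $\Sigma$ and $\Sigma'$ are rotated separately.

The ratio $p_{\lambda'}/p_\lambda$ is the conditional expectation of $L_\Delta$ given the invariant $\sigma$-field, so it is differentiable in $L^2$. The Cauchy–Schwarz inequality then gives
$$I_N(\lambda;v)=\sup_f\frac{(\partial_vG_f(\lambda))^2}{\mathrm{Var}_\lambda f}, \tag{6}$$
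where $f$ ranges over invariant statistics with finite positive variance.

### 3.2 The characteristic metric

Let $\mathcal F$ be the space of polynomials $\varphi=\sum_{k=1}^Da_ke_k$. For $N\ge D$, associate with $\varphi$ the statistic
$$\hat\varphi=\sum_{k=1}^Da_k\frac{e_k(YY^T)}{N^{\underline k}} .$$
It is a linear function of the characteristic polynomial of $YY^T$.

**Proposition 1.** *If $N\ge D$, then $\hat\varphi$ is an unbiased estimator of $\varphi(\lambda)$, with variance*
$$V_N(\varphi;\lambda)=\sum_{R\ne\emptyset}\frac{(|R|+1)!}{N^{\underline{|R|}}}\big(\lambda_R\,\partial_R\varphi(\lambda)\big)^2. \tag{7}$$

*Proof.* See Appendix A.

Write $V_N(\varphi;\lambda)=a^T\Gamma_N(\lambda)a$. The matrix $\Gamma_N(\lambda)$ is positive definite, because a multiaffine polynomial whose derivatives all vanish at one point is constant. Define
$$J_N(\lambda;v)=\sup_{\varphi\in\mathcal F\setminus\{0\}}\frac{(\partial_v\varphi(\lambda))^2}{V_N(\varphi;\lambda)}=\dot e^{\,T}\,\Gamma_N(\lambda)^{-1}\,\dot e,\qquad \dot e_k=\partial_ve_k(\lambda). \tag{8}$$
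The *characteristic distance* $d_N^\chi$ is defined by (5) with $J_N$ in place of $I_N$.

Two cases illustrate this geometry.

- If the eigenvalues are distinct and $N\to\infty$, the singletons dominate (7), and $J_N\sim\frac N2\sum_i(v_i/\lambda_i)^2$. This is the usual metric on log-eigenvalues.
- At white noise, $\lambda=(1,\dots,1)$, the statistics that estimate $e_m(\Sigma-I)$ are uncorrelated, with variances $(m+1)D^{\underline m}/N^{\underline m}$. A cluster of eigenvalues is thus seen through its symmetric functions, each with its own precision.

## 4 Computation

Applying (7) to $\prod_i(1+x\lambda_i)$ and polarizing gives
$$\sum_{k,l}\Gamma_N(\lambda)_{kl}\,x^ky^l=\sum_{m=1}^D\frac{(m+1)!}{N^{\underline m}}\,[t^m]\prod_{i=1}^D\Big((1+x\lambda_i)(1+y\lambda_i)+txy\lambda_i^2\Big), \tag{9}$$
where $[t^m]$ extracts a coefficient. This leads to the following procedure.

**Algorithm 1** (evaluation of $J_N(\lambda;v)$).

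1. Expand the product in (9), one factor at a time, and read off $\Gamma_N(\lambda)$.
2. Expand $\partial_v\prod_i(1+x\lambda_i)$ and read off $\dot e$.
3. Solve $\Gamma_N(\lambda)a=\dot e$ and return $a^T\dot e$.

The cost is $O(D^4)$ exact arithmetic operations, and no zonal polynomial is needed. The vector $a$ also gives a statistic that attains the supremum in (8).

## 5 Theoretical properties

### 5.1 A variance bound for all invariant statistics

The first theorem reduces an arbitrary invariant statistic to the finite-dimensional family $\mathcal F$.

**Theorem 1.** *Let $D,N\ge1$ and $\lambda\in(0,\infty)^D$. Let $f$ be an invariant statistic of $N$ centred Gaussian observations, with finite variance at $\lambda$. There exists $\varphi\in\mathcal F$, depending on $f$ and $\lambda$, such that $\nabla\varphi(\lambda)=\nabla G_f(\lambda)$ and*
$$\mathrm{Var}_\lambda f\;\ge\;\sum_{R\ne\emptyset}\frac{2\,(|R|-1)!}{N^{[|R|]}}\big(\lambda_R\,\partial_R\varphi(\lambda)\big)^2\;\ge\;V_{2N+5D}(\varphi;\lambda). \tag{10}$$

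*Proof.* See Appendix B.

Thus $\hat\varphi$, computed from $2N+5D$ observations, responds to a small change of the spectrum exactly as $f$ does, and its variance is no larger.

The singletons in (10) give the classical Cramér–Rao bound. The other terms measure the cost of not knowing the directions. When the eigenvalues are distinct, $(-1)^{|R|-1}\partial_R\varphi$ is the divided difference of the values $\partial_iG_f$ at the nodes $(\lambda_i)_{i\in R}$. This follows from the relation $\partial_{R\setminus j}\varphi-\partial_{R\setminus i}\varphi=(\lambda_j-\lambda_i)\partial_R\varphi$. A statistic with small variance must therefore respond smoothly to neighbouring eigenvalues.

### 5.2 Equivalence of the two metrics

**Theorem 2.** *Let $D,N\ge1$.*

*(i) For all $\lambda\in(0,\infty)^D$ and $v\in\mathbb R^D$, one has $I_N(\lambda;v)\le J_{2N+5D}(\lambda;v)$.*

*(ii) The distance $d_N$ is a metric on positive definite matrices modulo orthogonal conjugation. The total variation distance satisfies $\mathrm{TV}(p_\lambda,p_{\lambda'})\le\frac12d_N(\Lambda,\Lambda')$.*

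*(iii) If $N\ge D$, then $d_N^\chi$ is also a metric, and for all $\lambda$ and $v$,*
$$J_N(\lambda;v)\le I_N(\lambda;v)\le J_{7N}(\lambda;v),\qquad d_N^\chi\le d_N\le d^\chi_{7N}. \tag{11}$$

*Proof.* See Appendix C.

The constant 7 depends neither on the dimension nor on the gaps, multiplicities or condition number of the spectrum. It multiplies the sample size: Eq. (11) does not assert that $I_N/J_N$ is bounded by a universal constant.

## 6 Application: estimating the spectrum

List the eigenvalues in decreasing order and consider the minimax risk
$$\mathcal R(D,N)=\inf_{\hat\lambda}\ \sup_{0\preceq\Sigma\preceq I}\ \mathbb E_\Sigma\Big[\frac1D\sum_{i=1}^D|\hat\lambda_i-\lambda_i|\Big].$$
The infimum runs over all estimators, invariant or not, based on $N$ independent $\mathcal N(0,\Sigma)$ observations.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $D\ge2$ and $N\ge1$,*
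$$c\,\frac{\log(1+\sqrt{D/N})}{\log D}\;\le\;\mathcal R(D,N)\;\le\;C\,\frac{\log(1+\sqrt{D/N})}{\log D}. \tag{12}$$
*The lower bound already holds for spectra contained in $[1/2,1]$.*

*Proof.* See Appendix D for the lower bound and Appendix E for the upper bound.

Three regimes appear.

- When $N\ge D$, the rate is $\sqrt{D/N}/\log D$. The classical error bound $\sqrt{D/N}$ for the eigenvalues of PCA can be improved by a factor $\log D$, and by no more.
- When $N$ is proportional to $D$, the rate is $1/\log D$.
- When $N=D^\gamma$ with $\gamma<1$ fixed, the risk is of order $1-\gamma$ for large $D$. No estimator is then uniformly consistent.

More generally, as $D\to\infty$ with $N\le D$, uniform consistency is possible if and only if $N=D^{1-o(1)}$. Since the lower bound covers every estimator, it also limits any Bayesian estimate of the variances $\sigma^2(1+\delta_k^2)$ in BNP-PCA.

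The lower bound follows a path of spectra along which the first $k-1$ moments are constant. Moment-matched pairs were used by Kong and Valiant (2017) to show the limits of inverting finitely many moments. Theorem 1 shows that no other statistic can separate the ends of our path. The upper bound matches Chebyshev moments, with the weights of Musco et al. (2024). A similar logarithmic gain was found for sorted discrete distributions by Han et al. (2018).

## 7 Conclusion

The hypergeometric likelihood of a Gaussian covariance spectrum defines a metric that ignores orientation. For $N\ge D$, this metric agrees with an explicit rational one, up to a factor 7 in the sample size. The underlying variance bound holds for every $N$ and gives the sharp lower bound for spectrum estimation.

Three questions remain.

- For $N<D$, we have no explicit lower bound on $I_N$ matching the upper bound.
- A small geodesic distance implies a small total variation distance, but we have not proved a converse.
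- The estimator of Appendix E minimizes a nonconvex criterion, and no claim is made about its computational cost.

## Appendix A. Variance of the characteristic statistics

By invariance, take $\Sigma=\Lambda$. For a set $S$ of rows, let $X_S=\det(ZZ^T)_S/N^{\underline{|S|}}$, where the subscript selects a principal submatrix. Then
$$\hat\varphi=\sum_{S\neq\emptyset}a_{|S|}\lambda_SX_S.$$
By Gram–Schmidt orthogonalization, $\det(ZZ^T)_S$ is a product of independent $\chi^2$ variables with $N,\dots,N-|S|+1$ degrees of freedom. Hence $\mathbb EX_S=1$, and $\hat\varphi$ is unbiased.

Let $m=|S\cap T|$ and orthogonalize the rows of $S\cap T$ first. Given these rows, $X_S$ and $X_T$ are independent, and both have mean $X_{S\cap T}$. Therefore
$$\mathbb E[X_SX_T]=\mathbb E[X_{S\cap T}^2]=\prod_{j=0}^{m-1}\frac{N-j+2}{N-j}=\sum_{r=0}^m\binom mr\frac{(r+1)!}{N^{\underline r}} .$$
The last equality is the Chu–Vandermonde evaluation of ${}_2F_1(-m,2;-N;1)$. It follows that
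$$\mathrm{Cov}(X_S,X_T)=\sum_{\emptyset\ne R\subset S\cap T}\frac{(|R|+1)!}{N^{\underline{|R|}}}.$$
Multiply by $a_{|S|}a_{|T|}\lambda_S\lambda_T$ and sum over $S$ and $T$. Since $\sum_{S\supset R}a_{|S|}\lambda_S=\lambda_R\partial_R\varphi$, this gives (7). ∎

## Appendix B. Variance bound for invariant statistics

With $\Psi$ as in (4), set $a_k=\partial_k\Psi(e_1(\lambda),\dots,e_D(\lambda))$ and $\varphi=\sum_ka_ke_k$. The chain rule gives $\nabla\varphi(\lambda)=\nabla G_f(\lambda)$. Expectations below are taken under $\Sigma=\Lambda$.

For a set $R$ of size $m\ge1$, let $\mathcal C(R)$ be the set of its $(m-1)!$ permutations with a single cycle. For $\pi\in\mathcal C(R)$, put
$$P_\pi(Z)=\prod_{i\in R}Z_i\cdot Z_{\pi(i)}.$$
This polynomial has nonnegative coefficients. It is homogeneous of degree two in each row of $R$ and does not involve the other rows.

### B.1 Two lemmas

**Lemma 1.** *For every $\pi\in\mathcal C(R)$,*
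$$\mathbb E\big[f\;{:}P_\pi{:}\big]=2(-1)^{m-1}\lambda_R\,\partial_R\varphi(\lambda).$$

*Proof.* Let $\Sigma=\Lambda^{1/2}(I+\Delta)\Lambda^{1/2}$. Expanding its principal minors gives
$$e_k(\Sigma)=e_k(\lambda)+\sum_{T\ne\emptyset}\lambda_T\,\partial_Te_k(\lambda)\,\det\Delta_T. \tag{13}$$

Suppose first that $m\ge3$. Let $\Delta$ have the entry $t_i$ in positions $(i,\pi(i))$ and $(\pi(i),i)$ for $i\in R$, and zeros elsewhere. Then $q_\Delta=\sum_{i\in R}t_i\,Z_i\cdot Z_{\pi(i)}$. By (3), $\mathbb E[f\,{:}P_\pi{:}]$ is the coefficient of $\prod_{i\in R}t_i$ in the Taylor expansion of $G_f(\Sigma)$.

To find this coefficient, we may compute modulo the squares $t_i^2$. A permutation that contributes to $\det\Delta_T$ has no fixed point and only uses edges of the cycle. If it contains a transposition, its contribution is divisible by a square. Otherwise $T=R$ and the permutation is $\pi$ or $\pi^{-1}$. Hence (13) becomes
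$$e_k(\Sigma)-e_k(\lambda)\equiv2(-1)^{m-1}\lambda_R\,\partial_Re_k(\lambda)\prod_{i\in R}t_i .$$
The product of any two such increments vanishes modulo the squares. Only the linear part of $\Psi$ therefore contributes to the coefficient, which proves the claim.

If $R=\{i,j\}$, let $\Delta$ have the entry $t$ in positions $(i,j)$ and $(j,i)$ only. By (3), the coefficient of $t^2$ in $G_f$ is $\frac12\mathbb E[f\,{:}P_\pi{:}]$. By (4) and (13), it is $-\lambda_R\partial_R\varphi$.

If $R=\{i\}$, let $\Delta$ have the single entry $\Delta_{ii}=t$. The coefficient of $t$ equals both $\frac12\mathbb E[f\,{:}P_\pi{:}]$ and $\lambda_i\partial_i\varphi$. ∎

**Lemma 2.** *The polynomial $Q_R=\sum_{\pi\in\mathcal C(R)}P_\pi$ satisfies $\langle Q_R,Q_R\rangle\le2\,(m-1)!\,N^{[m]}$.*

*Proof.* Let $g$ be a standard Gaussian vector of $\mathbb R^N$, and put
$$A(Z)=\mathbb E_g\prod_{i\in R}(g\cdot Z_i)^2.$$
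By Wick's formula, $A$ is a sum over the pairings of its $2m$ linear factors. Each pairing contributes a polynomial with nonnegative coefficients.

The pairings that connect all of $R$ contribute exactly $2^{m-1}Q_R$. For $m\ge3$, each undirected cycle comes from $2^m$ pairings and from two cyclic permutations. For $m=1$ and $m=2$, there is one cyclic permutation, and there are respectively one and two such pairings.

Consequently $Q_R\le2^{1-m}A$ coefficient by coefficient. Since $P_\pi$ is quadratic in each row of $R$, Eq. (2) gives
$$\Big\langle P_\pi,\prod_{i\in R}(g\cdot Z_i)^2\Big\rangle=2^mP_\pi(g,\dots,g)=2^m|g|^{2m}.$$
The coefficients of $P_\pi$ are nonnegative, so $\langle P_\pi,Q_R\rangle\le2\,\mathbb E|g|^{2m}=2N^{[m]}$. Summing over $\pi$ concludes the proof. ∎

### B.2 Proof of Theorem 1

The polynomials $Q_R$ for different sets $R$ have no monomial in common. By (2), the variables ${:}Q_R{:}$ are centred and pairwise orthogonal. Bessel's inequality and the two lemmas give
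$$\mathrm{Var}_\lambda f\ge\sum_{R\ne\emptyset}\frac{\mathbb E[f\,{:}Q_R{:}]^2}{\langle Q_R,Q_R\rangle}\ge\sum_{R\ne\emptyset}\frac{4\,(|R|-1)!^2\,(\lambda_R\partial_R\varphi)^2}{2\,(|R|-1)!\,N^{[|R|]}} .$$
This is the first inequality of (10).

Let $M=2N+5D$. For $0\le j<D$ one has $M-j\ge2(N+2j)$. Hence, for $1\le m\le D$,
$$M^{\underline m}\ge2^mN^{[m]}\ge\frac{m(m+1)}2N^{[m]},\qquad\text{so that}\qquad\frac{(m+1)!}{M^{\underline m}}\le\frac{2(m-1)!}{N^{[m]}}.$$
Comparing with (7) term by term gives the second inequality. ∎

## Appendix C. Comparison of the metrics

*(i)* For $f$ and $\varphi$ as in Theorem 1,
$$(\partial_vG_f)^2=(\partial_v\varphi)^2\le J_{2N+5D}(\lambda;v)\,V_{2N+5D}(\varphi;\lambda)\le J_{2N+5D}(\lambda;v)\,\mathrm{Var}_\lambda f.$$
Eq. (6) gives the claim.

*(ii)* The form $I_N$ is continuous and invariant under simultaneous permutations of $\lambda$ and $v$. Paths can therefore be reversed and concatenated, so $d_N$ is finite, symmetric and satisfies the triangle inequality.

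Along any path, the Cauchy–Schwarz inequality gives $\int|\partial_tp_{\lambda(t)}|\le\sqrt{I_N(\lambda(t);\dot\lambda(t))}$. Integrating in $t$ proves the bound on the total variation.

Finally, $|y_1|^2$ has Laplace transform $\prod_i(1+2s\lambda_i)^{-1/2}$, which determines the spectrum. Distinct spectra thus have distinct laws, and hence a positive distance.

*(iii)* Restricting (6) to the statistics $\hat\varphi$ gives $J_N\le I_N$. By (7), $J_N$ is nondecreasing in $N$. Since $2N+5D\le7N$, part (i) gives $I_N\le J_{7N}$. Integrating along paths gives the inequalities between distances.

It remains to check that $d_N^\chi$ separates spectra. Write $e=(e_1,\dots,e_D)$. For small $\varepsilon>0$, the set $\{\lambda':|e(\lambda')-e(\lambda)|\le\varepsilon\}$ is compact in $(0,\infty)^D$, so $\Gamma_N$ is bounded on it. By (8), the length of any path that starts at $\lambda$ and leaves this set is bounded below by a positive constant. ∎

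## Appendix D. Lower bound on the minimax risk

Put $\eta=\sqrt{D/N}$ and
$$k=\Big\lceil\frac{\log D}{\log(e+\eta)}\Big\rceil,\qquad r=\lfloor D/k\rfloor,\qquad\rho=\frac{\min(1,\eta)}{100}.$$
Then $1\le k\le D$ and $kr\ge D/2$. Since $\log D=\log N+2\log\eta$, one also has $k\le\log N+3\le3N$.

**A path of spectra.** For $\tau\in[-1,1]$, let $x_1(\tau)\ge\dots\ge x_k(\tau)$ be the roots of $\mathsf T_k(x)=\tau$. The root $x_l$ is smooth on $(-1,1)$ and sweeps the interval $[\cos(l\pi/k),\cos((l-1)\pi/k)]$ monotonically.

Let $\lambda(\tau)$ contain $r$ copies of each number $\frac34+\rho x_l(\tau)$, completed by $D-kr$ copies of $\frac12$. This spectrum is ordered and lies in $[1/2,1]$. The swept intervals tile $[-1,1]$, so
$$\frac1D\sum_i|\lambda_i(1)-\lambda_i(-1)|=\frac{2\rho r}D\ge\frac\rho k. \tag{14}$$

**Its length.** Call $R$ a *transversal* if it consists of one index from each of the $k$ groups of copies. There are $r^k$ transversals. For any $\varphi\in\mathcal F$, symmetry shows that they share the same value $b$ of $\partial_R\varphi(\lambda(\tau))$.

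For a transversal $R$,
$$\prod_{i\in R}(z-\lambda_i)=2^{1-k}\rho^k\Big(\mathsf T_k\big(\tfrac{z-3/4}{\rho}\big)-\tau\Big).$$
Among the elementary symmetric functions of $(\lambda_i)_{i\in R}$, only the product $\lambda_R$ therefore depends on $\tau$. It moves at speed $2^{1-k}\rho^k$.

With the other eigenvalues fixed, $\varphi$ is an affine function of these symmetric functions, and the coefficient of $\lambda_R$ is $b$. Splitting the moving indices into $r$ transversals and applying the chain rule gives
$$\Big|\frac{d\varphi}{d\tau}\Big|=r\,2^{1-k}\rho^k\,|b|.$$

Now let $f$ be an invariant statistic, and let $\varphi$ be given by Theorem 1 at $\lambda(\tau)$. Keeping only the transversals in (10), and using $\lambda_R\ge2^{-k}$, gives
$$\mathrm{Var}\,f\ge r^k\,\frac{2(k-1)!}{N^{[k]}}\,4^{-k}b^2 .$$
We have $N^{[k]}\le(7N)^k$, $k!\,r^k\ge(D/2e)^k$ and $kr^2\le D^2$. Eq. (6) thus yields
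$$I_N(\lambda;\dot\lambda)\le\frac{2r^2\rho^{2k}N^{[k]}}{(k-1)!\,r^k}\le2D^2\Big(\frac{14e\rho^2}{\eta^2}\Big)^k .$$
Moreover $\rho/\eta\le1/(25(e+\eta))$ and $(e+\eta)^k\ge D$. Hence
$$I_N(\lambda;\dot\lambda)\le2\,(14e/625)^k\le\tfrac14.$$
By Theorem 2(ii) and continuity at $\tau=\pm1$, we obtain $\mathrm{TV}(p_{\lambda(-1)},p_{\lambda(1)})\le\frac12$.

**Two-point bound.** The worst-case risk of an estimator is at least its risk under either of the two mixtures $p_{\lambda(\pm1)}$. By the triangle inequality and (14), these two risks add up to at least $(\rho/k)(1-\mathrm{TV})$. Thus $\mathcal R(D,N)\ge\rho/(4k)$.

Since $\eta\le\sqrt D$, one has $k\le C\log D/\log(e+\eta)$. Also $\min(1,\eta)\log(e+\eta)\ge\log(1+\eta)$. The lower bound in (12) follows. ∎

## Appendix E. Upper bound on the minimax risk

Keep $\eta=\sqrt{D/N}$, and assume $0\preceq\Sigma\preceq I$. For a universal constant $c_1\le1/4$ chosen below, let
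$$k=\Big\lfloor\frac{c_1\log D}{\log(1+\eta)}\Big\rfloor .$$
If $k=0$, the estimator $\hat\lambda=0$ satisfies (12). Assume from now on that $k\ge1$.

We have $k\le N$. Indeed, $\log D/\log(1+\eta)$ is at most $\log_2N+2$ when $\eta\ge1$, and at most $2\sqrt N$ when $\eta<1$.

### E.1 Estimating Chebyshev moments

**Lemma 3.** *If $c_1$ is small enough, then for each $1\le j\le k$ the polynomial $G_j(\Sigma)=\mathrm{tr}\,\mathsf T_j(\Sigma-I/2)$ has an unbiased estimator $\hat G_j$ with $\mathrm{Var}\,\hat G_j\le Cj^2\eta^2\sqrt D$.*

*Proof.* Write $G_j(\Sigma)=\sum_{m\le j}B_m(\Sigma,\dots,\Sigma)$, where the $B_m$ are symmetric multilinear forms. Put $X_n=y_ny_n^T$. Define $\hat G_j$ by replacing each term with the average of $B_m(X_{n_1},\dots,X_{n_m})$ over distinct indices. This estimator is unbiased.

Substituting $X_n=\Sigma+(X_n-\Sigma)$ gives the orthogonal decomposition of Hoeffding (1948):
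$$\mathrm{Var}\,\hat G_j=\sum_{m=1}^j\frac{\mathbb E\big[\nabla^mG_j(\Sigma)(X_1-\Sigma,\dots,X_m-\Sigma)^2\big]}{m!\,N^{\underline m}} .$$
For symmetric $A$, one has $\mathrm{Var}\,\mathrm{tr}(AX_1)=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\le2\|A\|_F^2$. The numerator is thus at most $2^m\|\nabla^mG_j(\Sigma)\|_{HS}^2$, where $HS$ denotes the Hilbert–Schmidt norm. Also $N^{\underline m}\ge(N/e)^m$. With $s=2e/N$, this gives
$$\mathrm{Var}\,\hat G_j\le\sum_{m\ge1}\frac{s^m\|\nabla^mG_j(\Sigma)\|_{HS}^2}{(m-1)!}=s\,\mathbb E\|\nabla G_j(\Sigma+\sqrt s\,\xi)\|_F^2. \tag{15}$$
Here $\xi=(W+iW')/\sqrt2$, where $W$ and $W'$ are independent standard Gaussian vectors in the space of symmetric matrices with the Frobenius product. The equality follows from the orthogonality of monomials under the complex Gaussian law.

The gradient is $\nabla G_j(\Sigma)=j\,\mathsf U_{j-1}(A)$, with $A=\Sigma-I/2$. Since $A$ is symmetric and $\|A\|\le\frac12$, one has $\|\mathsf U_l(A)\|\le2$ for all $l$. For any complex matrix $B$, the Chebyshev recursion gives
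$$\mathsf U_l(A+B)=\mathsf U_l(A)+2\sum_{i=0}^{l-1}\mathsf U_{l-1-i}(A)\,B\,\mathsf U_i(A+B).$$
By induction, $\|\mathsf U_l(A+B)\|\le2(1+4\|B\|)^l$. Setting $x=4\sqrt s\,\|\xi\|$ in (15), we obtain
$$\mathrm{Var}\,\hat G_j\le Cj^2\eta^2\,\mathbb E(1+x)^{2j}.$$

The standard bound $\mathbb E\|W\|\le C\sqrt D$ gives $\mathbb Ex\le C_1\eta$ for a universal $C_1\ge1$. The variable $x$ is $4\sqrt s$-Lipschitz in $(W,W')$. Gaussian concentration therefore gives $\mathbb Ee^{t(x-\mathbb Ex)}\le e^{8st^2}$. From
$$1+x\le(1+C_1\eta)\exp\frac{x-C_1\eta}{1+C_1\eta}$$
we deduce
$$\mathbb E(1+x)^{2j}\le(1+C_1\eta)^{2j}\exp\Big(\frac{Cj^2}{N(1+\eta)^2}\Big).$$

Since $\eta/(1+\eta)\le\log(1+\eta)$, the argument of the exponential is at most $C(\log D)^2/D$, which is bounded. Finally, $(1+C_1\eta)^{2j}\le(1+\eta)^{2C_1k}\le D^{2C_1c_1}$. Choosing $c_1=1/(4C_1)$ concludes the proof. ∎

### E.2 From moments to eigenvalues

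Let $\tilde\lambda$ be the ordered spectrum of $YY^T/N$. Define $\hat\lambda$ as a measurable minimizer, over ordered vectors $\lambda'\in[0,1]^D$, of
$$Q(\lambda')=\frac{\|\lambda'-\tilde\lambda\|_\infty}{\eta+\eta^2}+\bigg(\frac1{k\eta^2\sqrt D}\sum_{j=1}^k\frac{(\hat G_j-G_j(\lambda'))^2}{j^2}\bigg)^{1/2}.$$

Put $Q_0=Q(\lambda)$. We use the standard bound $\mathbb E\|YY^T/N-\Sigma\|^2\le C(\eta+\eta^2)^2$ (Vershynin, 2018, Ch. 4). Together with Weyl's inequality and Lemma 3, it gives $\mathbb EQ_0^2\le C$. Since $Q(\hat\lambda)\le Q_0$,
$$\|\hat\lambda-\lambda\|_\infty\le2Q_0(\eta+\eta^2),\qquad\sum_{j=1}^k\frac{(G_j(\hat\lambda)-G_j(\lambda))^2}{j^2}\le4Q_0^2\,k\eta^2\sqrt D. \tag{16}$$

Define
$$h(x)=\frac1D\Big(\#\{i:\hat\lambda_i-\tfrac12>x\}-\#\{i:\lambda_i-\tfrac12>x\}\Big).$$
This function is supported in $[-\frac12,\frac12]$, and the loss equals $\int|h|$.

Let $H$ be the odd $2\pi$-periodic function equal to $h(\cos\theta)$ on $[0,\pi]$. The loss is at most $\|H\|_1$, and the total variation of $H$ over a period is at most 4. Its sine coefficients are given by
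$$\int_0^\pi H(\theta)\sin(j\theta)\,d\theta=\int h\,\mathsf U_{j-1}=\frac{G_j(\hat\lambda)-G_j(\lambda)}{jD}.$$
By the first inequality of (16), the support of $H$ in one period has measure at most $C(1+Q_0)\min(1,D\eta)$.

Let $K$ be a Jackson kernel of degree at most $k$. It is a nonnegative trigonometric polynomial with integral one and $\int_{-\pi}^\pi|t|K(t)\,dt\le C/k$ (DeVore and Lorentz, 1993, Ch. 7). The bound on the variation gives $\|H-K*H\|_1\le C/k$. Parseval's identity and the second inequality of (16) give $\|K*H\|_2\le CQ_0\sqrt k\,\eta D^{-3/4}$.

Applying the Cauchy–Schwarz inequality on the support of $H$ and taking expectations yields
$$\mathbb E\|H\|_1\le\frac Ck+C\sqrt{k\min(1,D\eta)}\;\eta\,D^{-3/4}.$$

The first term is of the order stated in (12). For the second term there are two cases.

- If $\eta\le1$, then $k\eta\le C\log D$. The term is at most $C\eta D^{-1/4}\sqrt{\log D}\le C\eta/\log D$.
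- If $\eta>1$, then $k\le C\log D$ and $\eta\le\sqrt D$. The term is at most $CD^{-1/4}\sqrt{\log D}\le C/\log D$.

In both cases it is at most $C\log(1+\eta)/\log D$. ∎

## Appendix F. The normalized logarithm is not a squared metric

Let $A$ be symmetric with distinct eigenvalues and $\|A\|_F=1$, and put $q=D(D-1)/2$. The function $P\mapsto\mathrm{tr}(APAP^T)$ has finitely many maximizers, all nondegenerate. Laplace's method gives
$$\log{}_0F_0(sA,tA)=st-\frac q2\log(st)+O(1)\qquad\text{as }st\to\infty.$$
Hence, as $t\to\infty$,
$$\sqrt{\mathcal D(0,tA)}=t-\frac{q\log t}{2t}+O(1/t),\qquad\sqrt{\mathcal D(tA,2tA)}=t+O(1/t).$$
It follows that
$$\sqrt{\mathcal D(0,2tA)}-\sqrt{\mathcal D(0,tA)}-\sqrt{\mathcal D(tA,2tA)}=\frac{q\log t}{4t}+O(1/t),$$
which is positive for large $t$. Adding the same multiple of the identity to both arguments leaves $\mathcal D$ unchanged. The three matrices can therefore be taken positive definite. ∎
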